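# Measurement-induced depth compression of quantum circuits: from log n to log log n layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit depth largely decides whether a variational quantum algorithm survives hardware noise. Can the depth of an arbitrary ansatz be lowered without changing its cost landscape? We prove that it can, provided that mid-circuit measurements and noiseless classical feedforward are available and only quantum layers are counted. Every $n$-qubit circuit of two-qubit gates, with any connectivity and polynomial depth $L$, can be implemented on $\mathrm{poly}(n)$ qubits in depth $O(L/\log n+\log\log n)$. In particular, logarithmic depth becomes $O(\log\log n)$. The implementation is exact for Clifford+$T$ circuits. For arbitrary gates it is exact apart from a heralded failure of inverse-polynomial probability. Given copies of a circuit-independent resource state, logarithmic depth becomes constant. For local Pauli noise below a constant rate per layer, we obtain a fault-tolerant simulation of depth $(1+L/\log n)\,\mathrm{poly}(\log\log n)$.

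## I. Introduction

Variational Quantum Algorithms (VQAs) use a classical optimizer to train a parametrized circuit, called the ansatz [1]. Their prospects depend on how deep that circuit has to be. Wang et al. [2] proved that local Pauli noise suppresses the gradient exponentially in the number of layers, everywhere on the landscape. They named this a Noise-Induced Barren Plateau (NIBP). The accumulation of entropy behind it was analyzed earlier by Aharonov et al. [3]. Wang et al. identified two remedies, better hardware and shallower circuits, and called for methods that reduce ansatz depth.

A useful ansatz cannot simply be truncated. The Quantum Approximate Optimization Algorithm (QAOA) [4], for example, needs at least logarithmically many rounds on some sparse instances [5,6]. One would like a compiler that removes layers and preserves the unitary. With unitary two-qubit gates alone this is impossible in general, because one output of a depth-$L$ circuit can depend on $2^L$ inputs.

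Mid-circuit measurement and classical feedforward remove this obstruction. Jozsa conjectured that they reduce every polynomial-time quantum algorithm to logarithmically many quantum layers [7]. The conjecture fails relative to oracles [8,9], so a general compiler must exploit the explicit gates.

Constant depth is known for Clifford circuits, fan-out, threshold gates and various state families [10–13]. General Clifford+$T$ circuits can be run with one round of feedforward per layer of $T$ gates [14]. Cao recently implemented every unitary in constant depth with exponentially many ancillas, and deduced constant depth at polynomial cost for logarithmic-depth circuits on a line [15]. That deduction does not extend to general graphs, where a light cone can outgrow $\log n$ qubits within $O(\log\log n)$ layers. Folkertsma and Speelman have developed a compression method for Clifford+$T$ circuits based on chains of Hadamard and diagonal layers [16]. To our knowledge, no earlier method reaches depth $O(\log\log n)$ for general logarithmic-depth circuits with polynomially many qubits.

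In this work, we show that $k$ layers of a Clifford+$T$ circuit can be replaced by $O(\log k)$ layers, using $2^{O(k)}$ ancillas per qubit. Only a constant number of the new layers touch the data. Our main result (Theorem 1) applies this to circuits of any depth and extends it to continuous parameters. The reduction from $k$ to $O(\log k)$ is the one in Jozsa's conjecture, and we obtain it at polynomial cost for $k=O(\log n)$.

The proof builds on several known ideas. We track Pauli byproducts by branching programs, following Speelman [17]; Ref. [16] also uses diagonal gates to switch the edges of such gadgets. We then combine Barrington's theorem [18] with Kitaev's quantum double states [19] and the constant-depth Dehn twists of Zhu, Lavasani and Barkeshli [20]. Letting a classical party multiply masked group elements goes back to secure computation [21,22]. The new steps are a constant-depth protocol that uses two twists to apply the phase of any Boolean formula, and a recursion in which this protocol prepares its own resource state.

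Below we give the framework and the main result, followed by an extension to noisy hardware and applications to specific ansatzes.

## II. Results

### A. General framework

We consider an $n$-qubit ansatz and cost function

$$U(\boldsymbol\theta)=U_L(\boldsymbol\theta_L)\cdots U_1(\boldsymbol\theta_1),\qquad C(\boldsymbol\theta)=\mathrm{Tr}[O\,U(\boldsymbol\theta)\rho\,U^\dagger(\boldsymbol\theta)].\tag{1}$$

Each layer consists of one- and two-qubit gates on disjoint qubits. Any two qubits may interact, and parameters may be shared between gates. A *Clifford+$T$ circuit* uses only $H$, $CZ$ and $T=\mathrm{diag}(1,e^{i\pi/4})$.

An *adaptive circuit* may also use ancillas initialized to $|0\rangle$ and single-qubit measurements. A classical controller switches later gates on or off according to the outcomes. The *depth* counts all quantum layers, including those that prepare ancillas. The controller is noiseless, and its running time is not counted.

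An adaptive circuit *implements* $U$ if, for every string of outcomes, its action on the input is a scalar multiple of $U$.

### B. General analytical results

We first state the result that drives the compression.

**Lemma 1 (Constant depth from a universal resource).** *There is a family of states $|\Omega_\ell\rangle$ on $O(\ell^3)$ qubits, indexed by the positive multiples $\ell$ of 120, with the following properties.*

*(a) For each $k\ge1$ there is an $\ell=2^{O(k)}$ such that every $n$-qubit Clifford+$T$ circuit of depth at most $k$ is implemented by an adaptive circuit of depth $O(1)$ supplied with copies of $|\Omega_\ell\rangle$. The number of qubits, including these copies, is $n2^{O(k)}$.*

*(b) An adaptive circuit of depth $O(\log\log\ell)$ on $\ell^{O(1)}$ qubits prepares $|\Omega_\ell\rangle$ exactly.*

The implied constants are absolute. Our main result needs no supplied states.

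**Theorem 1 (Depth compression).** *Let $U$ be an $n$-qubit circuit of depth $L$, as in Eq. (1), and let $k\ge2$ be an integer.*

*(a) If $U$ is a Clifford+$T$ circuit, it is implemented by an adaptive circuit on $n2^{O(k)}$ qubits with depth*

$$O(L/k+\log k).\tag{2}$$

*(b) If the gates are arbitrary, let $0<\epsilon<1/2$ and $k\ge\log_2(nL/\epsilon)$. There is an adaptive circuit on $2^{O(k)}$ qubits, with depth (2), that reports success with probability at least $1-\epsilon$ and in that case implements $U$ exactly. The gate parameters enter only through its first layer. The success probability depends on neither the parameters nor the input.*

*In both cases the circuit can be constructed in time polynomial in its size. Between layers, the controller evaluates Boolean circuits of depth $O(k+\log n)$.*

Conditioned on success, the compiled circuit has exactly the cost $C(\boldsymbol\theta)$. Its gradients and minima are therefore those of the original ansatz.

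**Corollary 1 (Doubly logarithmic depth).** *Let $L$ and $1/\epsilon$ be at most polynomial in $n$. With heralded failure probability at most $\epsilon$, the ansatz (1) can be implemented on $\mathrm{poly}(n)$ qubits in adaptive depth*

$$O(L/\log n+\log\log n).\tag{3}$$

*This is $O(\log\log n)$ when $L=O(\log n)$. For Clifford+$T$ circuits there is no failure, and $n^{1+\delta}$ qubits suffice for any fixed $\delta>0$. For $L=\mathrm{polylog}(n)$, depth $O(\log\log n)$ is attained with quasipolynomially many qubits.*

The term $\log\log n$ comes entirely from preparing the resource.

**Remark 1 (A complete family of states).** The following statements are equivalent:

1. Every Clifford+$T$ circuit family of depth $O(\log n)$ has a constant-depth adaptive implementation on $\mathrm{poly}(n)$ qubits.
2. The states $|\Omega_\ell\rangle$ have exact constant-depth adaptive preparations on $\mathrm{poly}(\ell)$ qubits.

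**Remark 2 (Planar hardware).** An adaptive circuit of depth $D$ on $W$ qubits can be run on a square grid of $O(W^2)$ qubits, with nearest-neighbor gates, in depth $O(D)$ [23]. Hence the depth (3) is also attained on such a grid with polynomially many qubits.

Finally, we consider the local Pauli noise of Ref. [2].

**Proposition 1 (Hardware noise).** *There is a constant $\eta_0>0$ with the following property. Suppose that before and after each layer every qubit independently suffers a Pauli error with probability at most $\eta_0$. Suppose also that no further noise accrues while the noiseless controller computes. Let $0<\epsilon<1/2$ and $N=nL/\epsilon$. For every $\boldsymbol\theta$, there is a noisy adaptive circuit on $N^{O(1)}$ qubits, of depth*

$$(1+L/\log N)\,(\log\log N)^{O(1)},\tag{4}$$

*whose classical output is within total variation distance $\epsilon$ of a computational-basis measurement of $U(\boldsymbol\theta)|0\rangle^{\otimes n}$.*

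For a Pauli expansion $O=\sum_i\omega^i\sigma^i$ and input $|0\rangle^{\otimes n}$, this estimates the noiseless cost with bias at most $2\epsilon\|\boldsymbol\omega\|_1$.

Ordinary error correction also avoids NIBPs, but it adds layers. Known overheads include a constant factor with instantaneous classical processing [24] and $\mathrm{poly}(\log\log N)$ factors when that processing is counted [25,26]. In Eq. (4), the ratio of noisy quantum layers to original layers tends to zero whenever $L=\Omega(\log N)$.

### C. Application-specific analytical results

In this subsection the number of rounds $p$ is at most polynomial in $n$. All implementations use $\mathrm{poly}(n)$ qubits and have inverse-polynomial heralded failure probability.

**Corollary 2 (Example: QAOA).** *Let $H_P=\sum_{ij}J_{ij}Z_iZ_j$ be supported on a graph of bounded degree, and let the mixer be $\sum_iX_i$. For any angles, $p$ rounds of the QAOA can be implemented in adaptive depth $O(p/\log n+\log\log n)$.*

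Thus the regime $p=\Theta(\log n)$, in which the QAOA can see the whole of an expander graph [6], requires only $O(\log\log n)$ quantum layers.

**Corollary 3 (Example: HVA).** *Consider a Hamiltonian whose terms act on $O(1)$ qubits each, with every qubit in $O(1)$ terms. Partition the terms into $O(1)$ commuting groups. Then $p$ rounds of the associated Hamiltonian Variational Ansatz (HVA) [27] can be implemented in adaptive depth $O(p/\log n+\log\log n)$.*

**Remark 3 (Hierarchical ansatzes).** Corollary 1 gives depth $O(\log\log n)$ for quantum convolutional neural networks [28] and entanglement renormalization circuits [29] with constant-size gates and constant depth per scale. The spatial dimension is any constant, and the input may be an unknown quantum state.

## III. Discussion

The depth of an ansatz is not a lower bound on the number of quantum layers needed to run it. At polynomial cost, measurement and feedforward shorten every logarithmic-depth circuit exponentially and every sufficiently deep polynomial-size circuit by a logarithmic factor. No assumption is made about geometry, symmetry or initialization.

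This is consistent with the NIBP theorem, since feedforward makes the evolution non-unital. The sequential work also does not disappear. It moves to the controller, so the saving in elapsed time depends on classical gates being much faster than quantum layers. Our polynomial overheads are large, and the results should be read as asymptotic.

Two questions remain open. The first is whether $\log\log n$ can be replaced by a constant. By Remark 1, this is a question about the states $|\Omega_\ell\rangle$ alone. They are quantum double states of a non-solvable group, and such states are conjectured to be out of reach of finitely many rounds of geometrically local operations [30]. The second is Jozsa's conjecture for polynomial depth, which we do not resolve. Our method incurs the factor $2^{O(k)}$ because the description of the Pauli byproducts grows by a constant factor in each layer.

## IV. Methods

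### A. Proof of Theorem 1

We outline the argument here. Full proofs are in Supplementary Notes 1–3.

First, we write $k$ layers as a measurement pattern in which each outcome controls only $CZ$ gates on qubits measured later. Feedforward of this form equals a classical change of variables performed before all the measurements. That change of variables and its inverse have Boolean formulas of size $2^{O(k)}$. It therefore suffices to apply phases $|x\rangle\mapsto(-1)^{f(x)}|x\rangle$ for such formulas.

Second, Barrington's theorem writes $(-I)^{f(x)}$ as a product of matrices in $SL_2(\mathbb F_5)$. The resource is a gauge field for this group on a torus. Twists around short cycles, controlled by the input bits, insert the factors of the product along the long cycle. A measurement changes the aspect ratio of the torus, so that a twist around the long cycle takes constant depth. The state is an eigenvector of this twist with eigenvalue $(-1)^{f(x)}$. A second measurement then lets us disentangle the torus from the input.

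Third, a reversible circuit of depth $O(\log\ell)$ produces $|\Omega_\ell\rangle$ from a product state. We cut it into a constant number of pieces, each short enough to run on resource states of index at most $\sqrt\ell$. These are all prepared in parallel, so the recursion has $O(\log\log\ell)$ levels of constant depth.

Continuous rotations are reduced to Clifford+$T$ gates by repeat-until-success gadgets that run asynchronously.

### B. Proof of Proposition 1

We compress the circuit and then protect it with two codes. An inner concatenated code lowers the fault rate to $1/\mathrm{polylog}(N)$. An outer code of length $\mathrm{polylog}(N)$, with verified ancillas, lowers it to $1/\mathrm{poly}(N)$. Each costs a factor $\mathrm{poly}(\log\log N)$ in depth. Details are in Supplementary Note 5.

---

# Supplementary Information

Supplementary Note 1 collects definitions and basic lemmas. Note 2 derives Theorem 1 from Lemma 1, which is proved in Note 3. Note 4 treats the corollaries and remarks, and Note 5 proves Proposition 1.

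## Supplementary Note 1 – Preliminaries

### A. Definitions

**Gates and measurements.** We write $S=T^2$ and $R(\theta)=\mathrm{diag}(1,e^{i\theta})$. An $X$-measurement with outcome $m$ acts as $2^{-1/2}\sum_x(-1)^{mx}\langle x|$. We omit scalar factors that do not depend on the input state. Toffoli, controlled-swap and controlled-$H$ gates have exact Clifford+$T$ circuits of constant size. So does every permutation of the basis states of $O(1)$ qubits, using clean ancillas.

**Formulas.** A formula is a tree of Boolean gates of fan-in at most two, whose leaves are variables or constants. A formula with $s$ leaves can be efficiently rewritten over AND and NOT with depth $O(1+\log s)$ [31]. A *phase layer of formula depth $h$* is a product of gates $|x\rangle\mapsto(-1)^{f(x)}|x\rangle$, where each $f$ is a formula of depth at most $h$. Different formulas may share variables.

**The group.** Let $G=SL_2(\mathbb F_5)$. It has order 120, equals its commutator subgroup, and has center $\{1,\sigma\}$ with $\sigma=-I$. List its elements as $g_0=1,g_1,\dots,g_{119}$, and extend the list with period 120. A group element is stored in seven qubits.

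**Orbit states.** Take a directed graph $(V,E)$, with loops and parallel edges allowed, and labels $\gamma\in G^E$. Define the unnormalized state

$$|\gamma\rangle\!\rangle=\sum_{r\in G^V}\ \bigotimes_{e=(u,v)\in E}|r_u^{-1}\gamma_e\,r_v\rangle.\tag{S1}$$

For $p\in G^V$, replacing every $\gamma_e$ by $p_u\gamma_ep_v^{-1}$ leaves this state unchanged, by the substitution $r_v\to p_vr_v$. We call this *regauging by $p$*. It is a change of description and requires no gates.

### B. Useful lemmas

**Supplementary Lemma 1 (Copying and uncopying [11]).** *The map $|z\rangle\mapsto|z\rangle^{\otimes F}$, for $z\in\{0,1\}$, and its inverse on its range have constant adaptive depth.*

*Proof.* Place $F-1$ qubits in state $|+\rangle$ in a chain after $z$, and measure the parity of each neighboring pair. Flip each new qubit by the sum of the outcomes preceding it. To invert the map, $X$-measure the copies and apply $Z$ to the original if the outcomes have odd parity. ∎

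**Supplementary Lemma 2 (Permutations from phases).** *Let $\pi$ be a permutation of $\{0,1\}^M$. Suppose that each bit of $\pi$ and of $\pi^{-1}$ has a formula of depth at most $h$. Then $|x\rangle\mapsto|\pi(x)\rangle$ can be implemented with $O(1)$ ordinary layers and two phase layers. Each phase layer has $M$ formulas of depth at most $h+1$.*

*Proof.* Perform $|x\rangle|0\rangle\mapsto|x\rangle|\pi(x)\rangle\mapsto|0\rangle|\pi(x)\rangle$ and swap the registers. Each step adds formulas $f$ of one register to bits $y$ of the other. This is the phase $(-1)^{yf}$ conjugated by $H$ on $y$. ∎

**Supplementary Lemma 3 (Barrington's theorem [18], with a fixed word).** *For each $h\ge1$ there is a multiple $\ell=2^{O(h)}$ of 120 with the following property. For every formula $f$ of depth at most $h$, one can choose $z_0,\dots,z_{\ell-1}$, each a variable of $f$ or a constant bit, so that on every input*

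$$g_0^{z_0}g_1^{z_1}\cdots g_{\ell-1}^{z_{\ell-1}}=\sigma^{f},\qquad \sum_iz_i\equiv0\pmod 2.\tag{S2}$$

*Proof.* Write $f$ over AND and NOT, with depth $O(h)$. For every $a\in G$, we express $a^f$ as a word of factors $g^z$ by induction. A leaf needs one factor. For negation use $a^{1-f}=a\,(a^{-1})^f$. For conjunction, write $a$ as a bounded product of commutators and use

$$(bcb^{-1}c^{-1})^{f_1f_2}=b^{f_1}c^{f_2}(b^{-1})^{f_1}(c^{-1})^{f_2}.$$

The word for $\sigma^f$ has length $2^{O(h)}$. Drop the factors with $g=1$, and assign one period of the list to each remaining factor $g^z$. Within that period, give exponent $z$ to the entries $1$ and $g$, and exponent 0 to all others. Pad with periods of zero exponents. ∎

**Supplementary Lemma 4 (Contraction).** *Let $F\subset E$ be a union of vertex-disjoint directed paths. There is a constant-depth adaptive circuit that, for every outcome, maps $|\gamma\rangle\!\rangle$ to $|\gamma/F\rangle\!\rangle$ for all $\gamma$ equal to 1 on $F$. Here $\gamma/F$ is the labeled graph with each path contracted to a vertex.*

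*Proof.* Measure the registers on $F$. Let $o(v)$ be the first vertex of the path through $v$, and let $p_v$ be the product of the outcomes from $o(v)$ to $v$. For vertices on no path, put $o(v)=v$ and $p_v=1$.

The surviving terms of Eq. (S1) are exactly those with $r_v=r_{o(v)}p_v$. A remaining edge therefore holds $p_u^{-1}r_{o(u)}^{-1}\gamma_e r_{o(v)}p_v$. The controller computes the $p_v$ in logarithmic depth. Multiplying the edge by $p_u$ on the left and $p_v^{-1}$ on the right gives $|\gamma/F\rangle\!\rangle$. The coefficient is 1 for every $\gamma$, so superpositions are preserved. ∎

Parallel edges with equal labels hold equal values. After a contraction, we can remove all but one of them by uncopying.

An *$m$-cylinder* is a subgraph with vertices $(x,j)$, where $0\le x\le m$ and $j\in\mathbb Z_m$. It has ring edges $(x,j)\to(x,j+1)$, and rungs $(x,j)\to(x+1,j)$ for $x<m$. Other edges of the graph may meet only the end rings $x=0$ and $x=m$.

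Let $\alpha_{x,j}$ and $\rho_{x,j}$ be the values in the ring and rung registers. The *twist* is the permutation of basis states

$$\alpha'_{x,j}=\alpha_{x,j+x},\qquad \rho'_{x,j}=\rho_{x,j+x}\,\alpha_{x+1,j+x}.\tag{S3}$$

It is a version of the Dehn twist of Ref. [20].

**Supplementary Lemma 5 (Twisting).** *The twist has constant adaptive depth, also when controlled by a qubit. Suppose every ring has labels $a_0,\dots,a_{m-1}$ and every rung has label 1. Then the twist maps $|\gamma\rangle\!\rangle$ to $|\gamma'\rangle\!\rangle$, where the last rung $(m-1,j)\to(m,j)$ has label*

$$A_j=a_ja_{j+1}\cdots a_{j+m-1}$$

*and all other labels are unchanged.*

*Proof.* Equation (S3) consists of disjoint two-register multiplications followed by a permutation of registers. Every permutation is a product of two involutions, and hence takes two layers of swaps. For the controlled version, give each gate its own copy of the control and uncopy afterwards.

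In Eq. (S1) we have $\alpha_{x,j}=r_{x,j}^{-1}a_jr_{x,j+1}$ and $\rho_{x,j}=r_{x,j}^{-1}r_{x+1,j}$. Define

$$r'_{x,j}=a_j\cdots a_{j+x-1}\,r_{x,j+x}\qquad(0<x<m),$$

and let $r'=r$ at all other vertices. This is a bijection of $G^V$. Substitution gives

$$\alpha'_{x,j}=(r'_{x,j})^{-1}a_j\,r'_{x,j+1},$$

$$\rho'_{x,j}=r_{x,j+x}^{-1}\,a_{j+x}\,r_{x+1,j+x+1}=\begin{cases}(r'_{x,j})^{-1}r'_{x+1,j},&x<m-1,\\ (r'_{m-1,j})^{-1}A_j\,r'_{m,j},&x=m-1.\end{cases}$$

Edges outside the cylinder meet only vertices where $r'=r$. Summing over $r'$ proves the claim. ∎

## Supplementary Note 2 – Proof of Theorem 1

### A. Clifford+T circuits

Cut $U$ into $\lceil L/k\rceil$ segments of depth at most $k$. By Lemma 1(a), each segment takes $O(1)$ layers once its resource states are available. By Lemma 1(b), these can be prepared in parallel during the preceding $O(\log k)$ layers. The total depth is $O(L/k+\log k)$.

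At any time, resources for only $O(\log k)$ segments are in preparation. Used qubits are reset by a measurement and a conditional flip, so $n2^{O(k)}$ qubits suffice.

In the constructions of Note 3, the controller evaluates only parities, products in $G$, and formulas of size $2^{O(k)}$. All have depth $O(k+\log n)$. The constructions are explicit and take time polynomial in their size. This proves part (a).

### B. Arbitrary gates

**Supplementary Lemma 6 (Asynchronous rotations).** *Let $N=nL/\epsilon$. There is a Clifford+$T$ circuit of depth $O(L+\log N)$ on $N^{O(1)}$ qubits, depending only on $\epsilon$ and the layout of $U$, with the following property. It acts on the input, ancillas $|0\rangle$, and suitable program states $R(\phi)|+\rangle$. A final measurement of the non-output qubits reports success with probability at least $1-\epsilon$, and then $U$ has been applied exactly. This probability is independent of the gates and the input.*

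*Proof.* Up to a phase, every two-qubit gate is a fixed pattern of $O(1)$ gates $H$, $CZ$ and $R(\theta)$, with only the angles varying. Rewrite $U$ in this form, with depth $L'=O(L)$.

For rotations we use the protocol of Ref. [32]. A CNOT from the data to $R(\phi)|+\rangle$, followed by a measurement of the latter, applies $R(\phi)$ on outcome 0 and $R(-\phi)$ on outcome 1. The outcome is a fair coin. Attempt $j=0,1,\dots$ uses $\phi=2^j\theta$. If the first outcome 0 occurs at attempt $j$, the accumulated angle is $2^j\theta-(2^j-1)\theta=\theta$.

We let each qubit advance as soon as it can, for $D$ ticks. A *cell* consists of a data qubit and an occupation flag. Provide a cell for each wire segment. For each rotation provide cells $A_0,\dots,A_D$ and $B_0,\dots,B_{D-1}$, where $A_0$ and $B_0$ are its input and output segments. Initially only the input cells of the circuit are occupied. There are three kinds of move:

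- If all input cells of an $H$ or $CZ$ gate are occupied, apply the gate and move their contents to its output cells.
- If $A_j$ is occupied, with $j<D$, make attempt $j$. Move to $B_j$ on outcome 0 and to $A_{j+1}$ on outcome 1.
- If $B_j$ is occupied, with $j>0$, move to $B_{j-1}$.

In each tick, first compute into fresh qubits which moves are enabled, and then perform those moves. Each wire has exactly one occupied cell, so enabled moves do not conflict. Each cell takes part in $O(1)$ possible moves, so a tick is a constant-depth Clifford+$T$ circuit. Measurements are deferred by copying their outcomes onto fresh qubits. The flags depend only on the coins.

A rotation takes fewer than $2K$ ticks, where $\Pr[K=j]=2^{-j}$ for $j\ge1$, independently for different rotations. Other gates take one tick. The completion time is the largest total delay along a path through the circuit.

There are at most $n2^{L'}$ paths, and $\mathbb E(3/2)^K=3$. Markov's inequality and a union bound give

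$$\Pr[\text{unfinished after }D\text{ ticks}]\le n\,6^{L'}(2/3)^{D/2}.\tag{S4}$$

This is at most $\epsilon$ for some $D=O(L+\log N)$. Success is read from the output flags, and the circuit has $O(nLD^2)$ qubits. ∎

Prepare the program states in the first layer and apply part (a) to this circuit. Since $k\ge\log_2N$, the result has $2^{O(k)}$ qubits and depth $O(L/k+\log k)$. This proves part (b). ∎

## Supplementary Note 3 – Proof of Lemma 1

### A. From quantum layers to Boolean phases

**Supplementary Lemma 7.** *A Clifford+$T$ circuit of depth $k$ on $n$ qubits can be implemented with $O(1)$ adaptive layers and three phase layers of formula depth $O(k)$. The numbers of qubits and formulas are $n2^{O(k)}$.*

*Proof.* We construct a sequential measurement pattern and then remove its sequential feedforward. Bit arithmetic is over $\mathbb F_2$.

*Step 1: Networks.* A *network* is a directed acyclic graph with two distinguished vertices $s,t$. Each edge is labeled by 1 or by a single measurement outcome. Let $A$ be its matrix of labels, and put

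$$P=(I+A)^{-1}=I+A+A^2+\cdots.$$

The network *represents* $P_{st}$, the sum over paths from $s$ to $t$ of the products of their labels.

Two isolated vertices represent 0, and a single edge represents its label. To add two functions, take disjoint networks and attach a new $s$ and a new $t$. To multiply them, join the first $t$ to the second $s$ through one new vertex.

The *height* of a network is its treedepth. The empty graph has height 0, a disjoint union has the largest height of its parts, and adding a vertex with arbitrary edges raises the height by at most 1.

We claim that a network with $M$ vertices and height $h$ represents a function with a formula of at most $3^hM$ leaves. We prove this for $\alpha^TP\alpha'$, where the entries of the vectors $\alpha,\alpha'$ are constants or single outcomes. For a disjoint union, add the formulas of the parts. Otherwise, delete a vertex $w$ that lowers the height, and let $P'$ be the path matrix of the remainder. A path visits $w$ at most once, so

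$$\alpha^TP\alpha'=\alpha^TP'\alpha'+(\alpha_w+\alpha^TP'A_{\cdot w})(\alpha'_w+A_{w\cdot}P'\alpha'),\tag{S5}$$

with vectors next to $P'$ restricted to the remainder. By induction this has at most $3\cdot3^{h-1}(M-1)+2\le3^hM$ leaves.

*Step 2: A $CZ$ gate controlled by a network.* Let a network represent $a$, and let $x,y$ be two qubits. For each vertex $j$, add qubits $u_j,v_j$ in state $|+\rangle$. Apply the phase

$$(-1)^{u^T(I+A)v+xv_s+yu_t}.\tag{S6}$$

This is a product of $CZ$ gates, each unconditional or controlled by one earlier outcome.

Now $X$-measure $u$ and $v$, with outcomes $\mu$ and $\nu$. The sum over $u$ forces $v=P(ye_t+\mu)$, where $e_t$ is the unit vector at $t$. The resulting operator on $x,y$ is the phase

$$(-1)^{axy+\beta x+\beta'y},\qquad \beta=(P\mu)_s,\quad\beta'=(\nu^TP)_t.\tag{S7}$$

A network for $\beta$ is obtained by adding a new final vertex, with an edge labeled $\mu_j$ from each $j$. A network for $\beta'$ is obtained in the same way with a new initial vertex.

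*Step 3: The pattern.* We keep the ideal state up to a byproduct $X^aZ^b$ on each wire, where $a$ and $b$ are represented by networks. Initially $a=b=0$.

- For $CZ$, apply the gate. The byproducts change by $b_1\to b_1+a_2$ and $b_2\to b_2+a_1$.
- For $H$, apply $CZ$ between the wire qubit and a new qubit $|+\rangle$. Then $X$-measure the old qubit, with outcome $m$. The new qubit carries the wire, and $(a,b)\to(b+m,a)$.
- For $T$, apply $T$ to the wire qubit $x$ and add a qubit $y$ in state $S^\dagger|+\rangle$. Run Step 2 with the network for $a$. Then $X$-measure $y$, with outcome $m$.

In the last case, the sum over $y$ multiplies $|x\rangle$ by

$$(-1)^{\beta x}\left[1-i(-1)^{ax+\beta'+m}\right].$$

This operator is proportional to $Z^{\beta+a(\beta'+m)}S^a$. Since $S^aTX^a\propto X^aZ^aT$, the ideal $T$ gate has been applied and

$$(a,b)\to\big(a,\ b+a+\beta+a(\beta'+m)\big).\tag{S8}$$

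There is an absolute constant $B\ge2$ such that, at each gate, the new networks are built from at most $B$ copies of the old ones by adding at most $B$ vertices. Each new outcome labels at most $B$ edges.

All networks therefore have $2^{O(k)}$ vertices and height $O(k)$. The pattern has $n2^{O(k)}$ qubits and gates. By Step 1, the final byproducts have formulas of size $2^{O(k)}$.

Moreover, an outcome obtained in layer $l$ labels at most $B^i$ edges of the networks entering layer $l+i$. It controls at most $B^i$ gates in that layer, and none in its own layer.

*Step 4: Removing the feedforward.* All ancillas start in $|+\rangle$, all gates are diagonal, and no qubit is touched after its measurement. Let $\mathcal D$ be the product of the unconditional gates. Let $\xi$ denote the computational-basis values of the measured qubits.

The gates controlled by outcome $m_j$ multiply to $(-1)^{m_jQ_j(\xi)}$. Here $Q_j$ is a sum of products of two variables, both measured in later layers than $\xi_j$. Thus the Kraus operator for the outcome string $m$ is

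$$\sum_\xi(-1)^{m\cdot\pi(\xi)}\,\langle\xi|\,\mathcal D\,|+\cdots+\rangle,\qquad \pi(\xi)_j=\xi_j+Q_j(\xi).\tag{S9}$$

The ket refers to the ancillas and the bra to the measured qubits.

The map $\pi$ is triangular, so it is a permutation. Consequently, Eq. (S9) is also the Kraus operator of the following procedure: apply $\mathcal D$, apply $|\xi\rangle\mapsto|\pi(\xi)\rangle$, and make all the $X$-measurements at once. The controller then computes the final byproducts, which are removed by Pauli gates.

The bits of $\pi$ have formulas of size $2^{O(k)}$. To invert $\pi$, substitute repeatedly in $\xi_j=\pi(\xi)_j+Q_j(\xi)$. Let $F_d$ bound the number of leaves needed for a qubit measured in layer $k-d$. Then $F_0=1$ and

$$F_d\le1+2\sum_{i=1}^dB^iF_{d-i}.\tag{S10}$$

Induction gives $F_d\le1+\tfrac23(4B)^d\le(4B)^d$ for $d\ge1$.

After rebalancing the formulas, Supplementary Lemma 2 implements $\pi$ with two phase layers of formula depth $O(k)$. The operator $\mathcal D$ consists of powers of $T$ on single qubits and one further phase layer. ∎

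### B. Boolean phases from two twists

We now define the resource. Take a square grid on a torus with rows $0,\dots,\ell$ and with $\ell(\ell+2)$ columns. Edges point rightward or upward. Divide the columns into consecutive *blocks* $0,\dots,\ell-1$, each with $\ell+2$ columns. Call the vertical edges from row $\ell$ to row 0 the *closing edges*.

For $\tau\in\{0,1\}$, let $\gamma^\tau$ give the closing edges of block $i$ the label

$$c_i=\sigma^\tau g_i,$$

and give every other edge the label 1. Up to normalization, set

$$|\Omega_\ell\rangle=|\gamma^0\rangle\!\rangle-|\gamma^1\rangle\!\rangle.\tag{S11}$$

The product of the values around a column of block 0 is $\sigma^\tau$. The two terms therefore have disjoint supports, and the state is nonzero.

**Supplementary Lemma 8.** *There is a constant-depth adaptive circuit on $O(\ell^3)$ qubits that consumes one copy of $|\Omega_\ell\rangle$ and has the following action. On the span of the strings $z\in\{0,1\}^\ell$ that satisfy Eq. (S2) for some bit $f=f(z)$, it maps $|z\rangle$ to $(-1)^{f(z)}|z\rangle$.*

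*Proof.* We follow the labels for fixed $z$ and $\tau$. Every scalar factor that we omit is independent of both.

*Step 1: Insert the input.* Block $i$ is an $(\ell+1)$-cylinder whose rings are its columns. Each ring has labels $1,\dots,1,c_i$. Twist this cylinder controlled by $z_i$, for all $i$ in parallel. By Supplementary Lemma 5, the horizontal edges entering the last column of block $i$ acquire the label $c_i^{z_i}$.

Regauge by $c_i^{z_i}$ on that column. Its vertical labels commute with $c_i$ and do not change. The label $c_i^{z_i}$ moves to the edges from block $i$ to block $i+1$ (modulo $\ell$). All horizontal edges inside blocks again have label 1.

*Step 2: Contract the blocks.* Contract each row of each block by Supplementary Lemma 4, and uncopy the parallel vertical edges. The result is a torus with $\ell$ columns and $\ell+1$ rows. In every row, the edge from column $i$ to column $i+1$ has label $c_i^{z_i}$. The closing edge of column $i$ has label $c_i$, and the other vertical edges have label 1.

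Call this labeling $\gamma^{z,\tau}$. The torus is now in the state

$$|\Xi_z\rangle=|\gamma^{z,0}\rangle\!\rangle-|\gamma^{z,1}\rangle\!\rangle.\tag{S12}$$

*Step 3: Twist along the rows.* Without the closing edges, this torus is an $\ell$-cylinder whose rings are its rows. Apply its twist.

To compute the effect, regauge column $i$ by $\sigma^{\tau(z_0+\cdots+z_{i-1})}$. Since $\sigma$ is central and $\sum_iz_i$ is even, the horizontal labels become $g_i^{z_i}$, including those on the edges from column $\ell-1$ to column 0. The vertical labels do not change. Now $\tau$ appears only on the closing edges.

By Eq. (S2), the product around a row is the central element $\sigma^{f}$. It is the same from every starting point, since cyclic rotations of a product are conjugate. Supplementary Lemma 5 thus places $\sigma^f$ on all edges from row $\ell-1$ to row $\ell$.

Regauging row $\ell$ by $\sigma^f$ moves this factor onto the closing edges. The twist has therefore replaced $\tau$ by $\tau+f$ modulo 2, so

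$$|\Xi_z\rangle\longmapsto(-1)^{f(z)}|\Xi_z\rangle.\tag{S13}$$

*Step 4: Disentangle.* Return to the labels $\gamma^{z,\tau}$. Contract the non-closing edges of each column and uncopy the parallel horizontal edges. What remains is a cycle on $\ell$ vertices with a loop at each vertex. The loop at $i$ holds $r_i^{-1}c_ir_i$, and the edge from $i$ to $i+1$ holds $r_i^{-1}c_i^{z_i}r_{i+1}$.

Controlled by $z_i$, multiply this edge on the left by the inverse of the loop value. It becomes $r_i^{-1}r_{i+1}$. Apart from the sign in Eq. (S13), the graph registers are now in a state independent of $z$, and can be discarded.

Each of the four steps has constant depth. ∎

To apply a phase layer of formula depth $h$, choose the bits $z_i$ of Supplementary Lemma 3 for each formula. Create them by copying variables or preparing constants. Run Supplementary Lemma 8 for all formulas in parallel, and then uncopy.

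This takes constant depth and one copy of $|\Omega_\ell\rangle$ per formula, with $\ell=2^{O(h)}$. Together with Supplementary Lemma 7, it proves Lemma 1(a).

### C. Preparing the resource

**Supplementary Lemma 9.** *The state $|\Omega_\ell\rangle$ can be prepared from a product of constant-size states by NOT, CNOT and Toffoli gates, in depth $O(\log\ell)$ on $\ell^{O(1)}$ qubits. All other qubits end in $|0\rangle$.*

*Proof.* Let $x(\tau,r)$ be the string of edge values in Eq. (S1) for the labels $\gamma^\tau$. Multiplying every $r_v$ by $\sigma$ leaves this string unchanged. Fix a vertex $o$ and a set $\mathcal T$ of 60 representatives for $G/\{1,\sigma\}$. Then

$$|\Omega_\ell\rangle\propto\sum_\tau(-1)^\tau\sum_{r:\,r_o\in\mathcal T}|x(\tau,r)\rangle.\tag{S14}$$

We can recover $(\tau,r)$ from $x$ as follows. Choose a spanning tree without closing edges. Multiplying edge values, or their inverses, along the tree gives $p_v=r_o^{-1}r_v$. For a closing edge $e=(u,v)$ of block $i$,

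$$p_u\,x_e\,p_v^{-1}=\sigma^\tau r_o^{-1}g_i\,r_o.$$

The case $i=0$ gives $\tau$. The cases $i=1,\dots,119$ then give conjugation by $r_o$ on all of $G$, which determines $r_o\in\mathcal T$. Finally, $r_v=r_op_v$.

Thus every bit of $x(\tau,r)$ and of its left inverse has a formula of depth $O(\log\ell)$. Such formulas can be added to target bits reversibly, in depth $O(\log\ell)$ and polynomial size. To do so, copy the variables with CNOT trees, evaluate the formulas into ancillas, add the results, and undo the evaluation and copying.

Start with $\tau$ in $|-\rangle$, with $r_o$ in the uniform superposition over $\mathcal T$, and with every other $r_v$ in the uniform superposition over $G$. Compute $x$, and then erase $(\tau,r)$ using the left inverse. This gives Eq. (S14). ∎

*Proof of Lemma 1(b).* Let the circuit of Supplementary Lemma 9 have depth at most $C_1\log_2\ell$ on at most $\ell^{C_1}$ qubits. Cut it into $J$ pieces of depth at most

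$$d=\lceil C_1\log_2\ell/J\rceil.$$

Each output bit of a piece, and of its inverse, has a formula of depth $O(d)$. By Supplementary Lemmas 2, 3 and 8, each piece can be run in constant adaptive depth. It consumes at most $2\ell^{C_1}$ copies of $|\Omega_{\ell'}\rangle$, where $\ell'\le2^{C_2d}$ for an absolute constant $C_2$.

Take $J=\lceil4C_1C_2\rceil$. Then $\ell'\le2^{C_2}\ell^{1/4}\le\sqrt\ell$ whenever $\ell$ exceeds an absolute constant. Below that constant, run the circuit of Supplementary Lemma 9 directly.

The smaller resource states do not depend on the states to which the pieces are applied. We can therefore prepare the copies for all $J$ pieces simultaneously. The depth $D$ and number of qubits $W$ satisfy

$$D(\ell)\le D(\ell')+O(1),\qquad W(\ell)\le\ell^{C_3}\,W(\ell'),\qquad \ell'\le\sqrt\ell,\tag{S15}$$

for an absolute constant $C_3$. It follows that $D(\ell)=O(\log\log\ell)$ and

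$$W(\ell)=O\big(\ell^{C_3(1+1/2+1/4+\cdots)}\big)=O(\ell^{2C_3}).\qquad∎$$

The only operations in this construction that are not Clifford+$T$ gates or measurements are the preparations of uniform superpositions over $G$ and $\mathcal T$.

## Supplementary Note 4 – Proof of Corollaries 1–3 and Remarks 1 and 3

For Corollary 1, take $k=\lceil\log_2(nL/\epsilon)\rceil$ in Theorem 1(b). For Clifford+$T$ circuits, take $k$ to be a sufficiently small constant multiple of $\delta\log n$ in Theorem 1(a). For polylogarithmic $L$, take $k=L+\lceil\log_2(nL/\epsilon)\rceil$.

In Corollaries 2 and 3, each term overlaps with $O(1)$ others. Greedy coloring splits each commuting group into $O(1)$ sets of disjoint terms. Each term's exponential is a constant-size circuit, so $L=O(p)$ and Corollary 1 applies. In Remark 3 there are $O(\log n)$ scales, so $L=O(\log n)$.

In Remark 1, the second statement implies the first by Lemma 1(a). The first implies the second when applied to the circuit of Supplementary Lemma 9. ∎

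## Supplementary Note 5 – Proof of Proposition 1

A depth overhead of $\mathrm{poly}(\log\log N)$ for fault tolerance is known [25,26]. We give a short argument that covers adaptive logical circuits in our model.

**The ideal circuit.** Apply Supplementary Lemma 6 with failure probability $\epsilon/4$. A single-qubit unitary can be approximated to error $\delta$ by $O(\log(1/\delta))$ Clifford+$T$ gates and $O(1)$ ancillas [33]. Use this with $\delta=N^{-O(1)}$ to prepare the program states. Compress the resulting circuit by Theorem 1(a), with $k=\lceil\log_2N\rceil$.

Each uniform superposition over $G$ or $\mathcal T$ can be made by applying seven Hadamards and measuring membership in the set. Run $O(\log N)$ trials in parallel and route a successful one through a tree of switched swaps.

We obtain an adaptive Clifford+$T$ circuit with $N^{O(1)}$ locations, depth $O(L/\log N+\log\log N)$, and total error at most $\epsilon/2$. Below, each location is replaced by a *procedure* of depth $O(\log\lambda)$ with at most $\lambda^c$ locations. Here $\lambda=\Theta(\log N)$ is an integer and $c$ is an absolute constant.

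**The inner code.** We use level reduction for concatenated codes [34]. There is a threshold $\eta_*$ with the following property, for a fault rate $\eta<\eta_*$ per location. With $j$ levels, each location becomes a gadget of size and depth $2^{O(j)}$. The encoded circuit acts as the original one with arbitrary faults on a random set of locations. This set contains any given $s$ locations with probability at most $[\eta_*(\eta/\eta_*)^{2^j}]^s$.

Take $\eta_0$ small and $2^j=\Theta(\log\lambda)$, so that the effective rate is at most $\lambda^{-c-1}$. The overhead is $\mathrm{polylog}(\lambda)$. A procedure then contains more than $\lambda$ faults with probability at most $(\lambda^c\lambda^{-c-1})^\lambda\le2^{-\lambda}$.

For a suitable $\lambda=\Theta(\log N)$, every procedure has at most $\lambda$ faults, except with total probability $\epsilon/2$. We assume this from now on.

**The outer code.** Concatenate the 15-qubit code [35] with itself $r$ times, where $r$ is the least integer with $2^r>3\lambda$. The block length is $\mathrm{poly}(\lambda)$.

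Logical CNOT, $T$ and Pauli gates are transversal. Transversal $H$ performs logical $H$ and maps the block to the code with $X$ and $Z$ exchanged. After a transversal measurement in either basis, level-by-level decoding is correct whenever fewer than $2^r$ bits are wrong.

We need encoded zeros and encoded Bell pairs, including Bell pairs between the two codes. Each has the form $|\Lambda\rangle\propto\sum_{x\in\Lambda}|x\rangle$ for a binary linear space $\Lambda$.

**Verified ancillas.** We use a parallel form of ancilla verification [36]. An unverified copy of $|\Lambda\rangle$ can be prepared in depth $O(\log\lambda)$ and polynomial size [37].

A *bit test* takes $\lambda+1$ copies and adds the first to all the others, using a transversal CNOT circuit of depth $O(\log\lambda)$. It measures the others and accepts if every result lies in $\Lambda$. A *phase test* is the Hadamard-conjugate test, with $\Lambda^\perp$ in place of $\Lambda$. A *candidate* is the output of a phase test applied to the outputs of $\lambda+1$ separate bit tests. It is accepted if all its tests accept.

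Expand the faults in Pauli operators. Let $\mathcal J$ be the set of coordinates hit by a fault in a transversal step, so $|\mathcal J|\le\lambda$. Each bit test has a faultless input. Acceptance therefore implies that the $X$ error of its output is supported on $\mathcal J$, modulo $\Lambda$. The phase test adds these errors, which preserves the property.

The phase test also has a faultless input. Acceptance implies that its output's $Z$ error is supported on $\mathcal J$, modulo $\Lambda^\perp$. An accepted candidate thus equals $|\Lambda\rangle$ up to an error on $\mathcal J$.

Prepare $\lambda+1$ candidates. At least one is faultless and is accepted. The controller selects an accepted candidate by a tree of transversal swaps.

**Logical operations.** For each gate or idle location, apply the transversal operation and teleport every block through a verified Bell pair [38]. Both kinds of Bell pair are prepared, and the controller selects the one that returns the block to the original code. Preparations use verified encoded zeros, and measurements are transversal.

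Suppose each incoming block has errors on at most $\lambda$ coordinates. Every measured string then has at most $3\lambda$ wrong bits, namely $2\lambda$ from the incoming blocks and $\lambda$ from the present procedure. The controller decodes it correctly. The outgoing blocks have errors only on coordinates hit in the present procedure, so the assumption is restored.

By induction, the ideal adaptive circuit is simulated correctly. The depth is multiplied by $\mathrm{polylog}(\lambda)=(\log\log N)^{O(1)}$, the number of qubits is $N^{O(1)}$, and the total variation error is at most $\epsilon$. ∎
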